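\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\av}[1]{\langle #1\rangle_y}
\newcommand{\thint}{\bm{\theta}_{\mathrm{int}}}
\newcommand{\thall}{\bm{\theta}_{\mathrm{all1}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Capacity-Achieving Fingerprinting Decoders Without Cut-offs:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Laarhoven (2014) stated that the log-likelihood score for the interleaving attack, used with arcsine biases and no cut-offs, achieves the simple fingerprinting capacity against unknown attacks. We show that this statement is false as it stands, and we give a short proof of a corrected version. The model is his: binary codes, $n$ users, a known number $c$ of colluders, and memoryless colluder-symmetric attacks obeying the marking assumption.

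The correction inserts one damping parameter into the score. The code length $\ell\sim 2c^2\ln n$, for large $c$ and $n$, then suffices against every attack, still without cut-offs. The proof rests on one integration by parts and Markov's inequality. It also covers the original score, provided that one colluder's symbol can change the output probability by only $o(c^{-1/2})$. Some such restriction is necessary. For $c\geq 36$ the all-$1$ attack gives the colluders a negative expected original score, and for all large $c$ a mixed attack defeats every threshold for that score at length $2.0002\,c^2\ln n$, as $n\to\infty$.
\end{abstract}

\section{Introduction}

A distributor who wants to trace leaked content can hide a different binary word in each copy. Users who pool their copies can splice them into a version whose word belongs to none of them. Under the marking assumption of Boneh and Shaw~\cite{BS} they cannot alter a position in which all their words agree, and a fingerprinting code exploits this to identify one of them. The question is how long the words must be.

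\subsection{Model}

We use the model of Laarhoven~\cite{L1}. There are $n$ users, of whom $c\geq2$ collude. The distributor knows $c$.

\paragraph{Encoder}
For each of $\ell$ positions a bias $p_i$ is drawn independently. Given the biases, the symbols $X_{j,i}\in\{0,1\}$ of all users $j$ are independent, with $\pr(X_{j,i}=1)=p_i$. Our schemes use the arcsine distribution \emph{without cut-offs}:
\[
p=\sin^2\varphi,\qquad \varphi\text{ uniform on }(0,\pi/2).
\]

\paragraph{Collusion channel}
An attack is a vector $\bm\theta\in[0,1]^{c+1}$ with $\theta_0=0$ and $\theta_c=1$. In a position where they hold $z$ ones, the colluders output $Y_i=1$ with probability $\theta_z$, independently of the other positions.

\paragraph{Decoder}
Given a score function $G$ and a threshold $\eta$, user $j$ is accused when $S_j=\sum_i G(X_{j,i},Y_i,p_i)>\eta$. For $\eps_1,\eps_2\in(0,1)$, we call the scheme \emph{secure} against $\bm\theta$ if it accuses some innocent user with probability at most $\eps_1$, and accuses no colluder with probability at most $\eps_2$. We write $\gamma=\ln(1/\eps_2)/\ln(n/\eps_1)$.

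\subsection{Related work}

Bias-based codes and the optimal order $c^2\ln n$ of the length are due to Tardos~\cite{T}.

\paragraph{Improved constructions}
\v{S}kori\'c, Katzenbeisser and Celik~\cite{SKC} symmetrized Tardos' score. To reach the leading constant $2$, Oosterwijk, \v{S}kori\'c and Doumen~\cite{OSD} proposed the score $h=(x-p)(y-p)/(p(1-p))$. Ibrahimi, \v{S}kori\'c and Oosterwijk~\cite{ISO} analyzed it through the inequalities of Bernstein and Bennett, solving asymptotically for a cut-off, a threshold and a length. Laarhoven then studied the log-likelihood score
\begin{equation}\label{eq:g}
g(x,y,p)=\ln\left(1+\frac{(x-p)(y-p)}{c\,p(1-p)}\right).
\end{equation}
His main theorem on unknown attacks~\cite[Theorem~4]{L1}, restated as~\cite[Theorem~3]{L2}, says that $g$ achieves the uninformed simple capacity without cut-offs. The argument is a reduction to~\cite{OSD,ISO}. He later remarked that the mean scores may be smaller under other attacks than under interleaving~\cite[Section~5.2]{L3}, but we know of no earlier counterexample to the theorem.

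\paragraph{Fingerprinting capacities}
The asymptotic capacity $1/(2c^2\ln2)$ was found by Amiri and Tardos~\cite{AT} and by Huang and Moulin~\cite{HM}. The large-coalition analysis in~\cite{HM} assumes that $\theta_z$ is a fixed twice differentiable function of $z/c$. Meerwald and Furon~\cite{MF}, using work of Abbe and Zheng~\cite{AZ}, obtain a universal decoder from the exact worst-case attack, which must first be computed.

\paragraph{Techniques}
Integrating a derivative with respect to $\varphi$ goes back to Tardos~\cite{T}. Integration by parts against a prior also underlies the van Trees inequality~\cite{GL} and the fingerprinting lemmas of differential privacy; see~\cite{CWZ}. Our use of the differential equation of the tangent is borrowed from the classical proof of Wirtinger's inequality~\cite{HLP}. Lemma~\ref{lem:length} is Laarhoven's argument for known attacks, and the change of measure in Section~\ref{sec:counter} is standard in mismatched decoding~\cite{MKLS}.

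\subsection{Contributions}

Our aim is a simple proof of~\cite[Theorem~4]{L1}. The literal statement cannot be proved, because it is false. We prove two corrected forms of it by a common argument, and then give the counterexample. Table~\ref{tab} summarizes the results.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\caption{Does the score achieve capacity for large $c$, with arcsine biases and no cut-offs?\label{tab}}
\begin{tabular}{lcc}\hline
 & Attacks with $\max_z|\theta_{z+1}-\theta_z|=o(c^{-1/2})$ & All attacks\\ \hline
Damped score $g_\kappa$ & yes (Theorem~\ref{thm:main}) & yes (Theorem~\ref{thm:main})\\
Original score $g$ & yes (Theorem~\ref{thm:smooth}) & no (Theorem~\ref{thm:counter})\\ \hline
\end{tabular}
\end{table}

\paragraph{Capacity-achieving decoding without cut-offs}
For $0<\kappa\leq1$ define
\begin{equation}\label{eq:gk}
g_\kappa(x,y,p)=\ln\left(1+\frac{v_y}{c}\cdot\frac{x-p}{\sqrt{p(1-p)}}\right),\qquad
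v_0=-\kappa\tan(\kappa\varphi),\quad v_1=\kappa\tan\left(\kappa\left(\tfrac\pi2-\varphi\right)\right).
\end{equation}
Then $g_1=g$. When $\kappa$ tends to $1$ slowly enough, the whole conclusion of Laarhoven's theorem holds for $g_\kappa$, with the same encoder and the fixed threshold $\ln(n/\eps_1)$. The proof uses no cut-off, no Gaussian approximation, no search for a worst-case attack, and no earlier fingerprinting result. It is short because $-v_y'=\kappa^2+v_y^2$. This makes the attack-dependent parts of the linear and quadratic terms of the logarithm cancel to leading order.

\paragraph{The original score}
The same calculation proves the theorem for $g$ itself against attacks with increments $o(c^{-1/2})$. This class contains the regular attacks of~\cite{HM}. The counterexample shows that $o$ cannot be replaced by $O$.

\subsection{Outline}

Section~\ref{sec:models} fixes definitions and notation. Section~\ref{sec:cap} bounds the capacity from above. Section~\ref{sec:dec} proves the three theorems, and Section~\ref{sec:disc} discusses their scope.

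\section{Models and notation}\label{sec:models}

\subsection{Achieving capacity}

The uninformed simple capacity is $C^s=\max_F\min_{\bm\theta}I(X_1;Y\mid P)$. Here $F$ is the distribution of the bias $P$, $X_1$ is one colluder's symbol, and information is measured in bits. The value $C^s\sim1/(2c^2\ln2)$ corresponds to the length $2c^2\ln n$.

Accordingly, a score \emph{achieves capacity} against a class of attacks if the following holds for every $\zeta>0$ and all sufficiently large $c$. At length $\lfloor(2+\zeta)c^2\ln n\rfloor$ and with suitable thresholds, both error probabilities tend to $0$ as $n\to\infty$, for every attack in the class. Our positive results are quantitative and also allow $c$ and $n$ to grow together.

\subsection{Collusion channels}

The \emph{interleaving attack} $\thint$ has $\theta_z=z/c$. The \emph{all-$1$ attack} $\thall$ has $\theta_z=1$ for all $z\geq1$. For a general attack, in a single position, put
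\[
f_y=\pr(Y=y\mid p),\qquad d=\pr(Y=1\mid X_1=1,p)-\pr(Y=1\mid X_1=0,p).
\]
Thus $d$ is a weighted average of the increments $\theta_{z+1}-\theta_z$.

For a function $R(x,y,p)$, let $\av{R}=pR(1,y,p)+(1-p)R(0,y,p)$. We write $\E_p$ for the average over the bias, and $\E_gR$ and $\E_iR$ for the expectation of $R$ when $x$ is the symbol of a guilty or an innocent user. So $\E_iR=\E_p\sum_yf_y\av{R}$. Since $\pr(Y=1\mid X_1=x,p)=f_1+(x-p)d$,
\begin{equation}\label{eq:swap}
\E_gR\leq\E_iR+\E_p\Big[|d|\sum_y\av{R}\Big]\qquad\text{whenever }R\geq0.
\end{equation}

\subsection{Scores}

Throughout, $b=c-1$, $q_1=p$ and $q_0=1-p$. Let $w(x)=(x-p)/\sqrt{p(1-p)}$, so that $w(1)=\cot\varphi$ and $w(0)=-\tan\varphi$. Write
\[
u=v_yw(x)/c,\qquad g_\kappa=\ln(1+u)=u-r.
\]
We have $0\leq v_1\leq\cot\varphi$ and $-\tan\varphi\leq v_0\leq0$. Hence
\begin{equation}\label{eq:u}
u\geq-\frac1c,\qquad \av{u}=0,\qquad \av{u^2}=\frac{v_y^2}{c^2},\qquad v_y^2\leq\frac{1-q_y}{q_y}.
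\end{equation}
As $1+t\geq b/c$ for all $t$ between $0$ and $u$, the formulas $g_\kappa=\int_0^u\frac{dt}{1+t}$ and $r=\int_0^u\frac{t\,dt}{1+t}$ give
\begin{equation}\label{eq:r}
|g_\kappa|\leq\frac cb|u|,\qquad 0\leq r\leq\frac{c}{2b}u^2,\qquad \av{r}\leq\frac{v_y^2}{2cb}.
\end{equation}
All constants in $O(\cdot)$ are absolute.

\section{Capacities}\label{sec:cap}

The target length comes from the interleaving attack. This is known (see~\cite{HM,L1}), and we include the short argument.

\begin{proposition}\label{prop:cap}
Under $\thint$ we have $I(X_1;Y\mid P=p)\leq1/(2cb\ln2)$ for every $p$. Hence $C^s\leq1/(2cb\ln 2)$.
\end{proposition}

\begin{proof}
We may assume $0<p<1$. Take $\kappa=1$. Under $\thint$ we have $f_y=q_y$ and $d=1/c$, so $1+u$ is the ratio of the guilty and innocent probabilities of $(x,y)$. By Taylor's theorem, $(1+u)\ln(1+u)\leq u+cu^2/(2b)$ for $u\geq-1/c$. Therefore \eqref{eq:u} gives
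\[
I(X_1;Y\mid P=p)\ln2=\sum_yq_y\av{(1+u)\ln(1+u)}\leq\sum_y\frac{1-q_y}{2cb}=\frac1{2cb}.\qedhere
\]
\end{proof}

\section{Decoders}\label{sec:dec}

\subsection{Code lengths and mean scores}

The first lemma reduces security to two moments of a colluder's score. Its proof follows that of~\cite[Theorem~3]{L1}.

\begin{lemma}\label{lem:length}
Let $\beta=\sqrt\gamma\leq1$ and $\eta=\ln(n/\eps_1)$. The scheme with score $g_\kappa$ is secure against $\bm\theta$ if
\[
\ell\left(\E_gg_\kappa-\beta\,\E_gg_\kappa^2\right)\geq(1+\beta)\eta.
\]
\end{lemma}

\begin{proof}
Since $\av{e^{g_\kappa}}=1$, an innocent user has $\E e^{S_j}=1$. By Markov's inequality this user is accused with probability at most $e^{-\eta}=\eps_1/n$, and we sum over the users.

For a colluder, use $e^t\leq1+t+t^2$ at $t=-\beta g_\kappa\leq\ln2$. This gives
\[
\pr(S_j\leq\eta)\leq e^{\beta\eta}\left(\E_ge^{-\beta g_\kappa}\right)^\ell\leq\exp\left(\beta\eta-\beta\ell(\E_gg_\kappa-\beta\,\E_gg_\kappa^2)\right)\leq e^{-\beta^2\eta}=\eps_2.\qedhere
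\]
\end{proof}

The second lemma contains the cancellation.

\begin{lemma}\label{lem:mean}
For $0<\kappa\leq1$ and every attack,
\[
\E_gg_\kappa\geq\frac{\kappa^2}{2c^2}-\frac{\E v_Y^2}{2c^2b}-\E_p\Big[|d|\sum_y\av{r}\Big].
\]
\end{lemma}

\begin{proof}
Primes denote derivatives in $\varphi$. The probability that the colluders receive $(x_1,\dots,x_c)$ has logarithmic derivative $2\sum_jw(x_j)$. Therefore
\begin{equation}\label{eq:der}
f_y'=2\,\E\Big[\mathbf 1_{Y=y}\sum_{j=1}^cw(X_j)\Bigm|p\Big]=2c\,\E\left[\mathbf 1_{Y=y}\,w(X_1)\mid p\right].
\end{equation}
The marking assumption gives $f_y\leq cq_y$. By \eqref{eq:u}, it follows that $\E v_Y^2\leq c$ and that $v_yf_y\to0$ at the endpoint where $q_y=0$. At the other endpoint $v_y$ itself vanishes. So we can integrate by parts without boundary terms, and $-v_y'=\kappa^2+v_y^2$ yields
\[
\E_gu=\frac1{2c^2}\,\E_p\sum_yv_yf_y'=\frac1{2c^2}\,\E_p\sum_y(\kappa^2+v_y^2)f_y=\frac{\kappa^2+\E v_Y^2}{2c^2}.
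\]
On the other hand, \eqref{eq:swap} and \eqref{eq:r} give
\[
\E_gr\leq\frac{\E v_Y^2}{2cb}+\E_p\Big[|d|\sum_y\av{r}\Big].
\]
Subtracting proves the lemma.
\end{proof}

\subsection{The damped score against arbitrary attacks}

We can now prove the corrected form of Laarhoven's theorem.

\begin{theorem}\label{thm:main}
There are absolute constants $K>0$ and $\delta_0\in(0,1)$ with the following property. Suppose that
\[
\left(c^{-1/2}\ln c+\sqrt\gamma\right)^{1/3}\leq\delta\leq\delta_0.
\]
Use arcsine biases without cut-offs, the score $g_{1-\delta}$, the threshold $\eta=\ln(n/\eps_1)$, and any length
\[
\ell\geq2c^2(1+K\delta)\ln(n/\eps_1).
\]
Then the scheme is secure against every attack $\bm\theta$.
\end{theorem}

\begin{proof}
For $\kappa=1-\delta$ we have $|v_y|\leq\cot(\pi\delta/2)\leq1/\delta$. By \eqref{eq:r} and $\E_gw^2=1$,
\[
\sum_y\av{r}\leq\frac1{\delta^2cb},\qquad \E_gg_\kappa^2\leq\frac1{\delta^2b^2}.
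\]
It remains to bound $d$. For $y=1$, the last expression in \eqref{eq:der} equals $cd\sin2\varphi$. The middle one equals $\E[(2Y-1)\sum_jw(X_j)\mid p]$, which has absolute value at most $\sqrt c$ by Cauchy--Schwarz. Thus $|d|\leq\min\{1,1/(\sqrt c\sin2\varphi)\}$. Using $\sin2\varphi\geq4\varphi/\pi$ on $(0,\pi/4)$ and the symmetry of this bound about $\pi/4$, we get
\[
\E_p|d|\leq\int_0^1\min\Big\{1,\frac1{t\sqrt c}\Big\}\,dt=\frac{1+\ln\sqrt c}{\sqrt c}.
\]
Lemma~\ref{lem:mean} now gives
\begin{equation}\label{eq:mean}
2c^2\,\E_gg_\kappa\geq1-2\delta-O\left(\delta^{-2}c^{-1/2}\ln c\right).
\end{equation}
Hence $2c^2(\E_gg_\kappa-\sqrt\gamma\,\E_gg_\kappa^2)\geq1-O(\delta)$. Since $\sqrt\gamma\leq\delta$, Lemma~\ref{lem:length} finishes the proof.
\end{proof}

\begin{corollary}
With $\delta=(2c^{-1/2}\ln c)^{1/3}$, the score $g_{1-\delta}$ achieves capacity against all attacks without cut-offs. Moreover $C^s\sim1/(2c^2\ln2)$ as $c\to\infty$, with no regularity assumption on $\bm\theta$.
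\end{corollary}

\begin{proof}
Take $\eps_1=\eps_2=1/\ln n$ in Theorem~\ref{thm:main}, so that $\gamma\to0$ and $\eta\sim\ln n$. For the second claim, $x\mapsto\pr(x\mid p)e^{g_\kappa(x,y,p)}$ is a probability distribution for each $(y,p)$. Nonnegativity of relative entropy therefore gives $I(X_1;Y\mid P)\ln2\geq\E_gg_\kappa$. Combine this with \eqref{eq:mean} and Proposition~\ref{prop:cap}.
\end{proof}

\subsection{The original score against attacks with small increments}

From here on $\kappa=1$, so the score is the function $g$ of \eqref{eq:g}. The weights $v_y$ are now unbounded, and we use the elementary integral
\begin{equation}\label{eq:int}
\E_p\,\frac1{q_y+t}=\frac2\pi\int_0^{\pi/2}\frac{d\varphi}{\sin^2\varphi+t}=\frac1{\sqrt{t(1+t)}}\qquad(t>0).
\end{equation}

\begin{theorem}\label{thm:smooth}
There are absolute constants $K>0$ and $\delta_0\in(0,1)$ with the following property. Let $\lambda\geq1/c$, and suppose that $\delta=\lambda\sqrt c+\lambda c\sqrt\gamma\leq\delta_0$. Use arcsine biases without cut-offs, the score $g$, the threshold $\ln(n/\eps_1)$, and any length $\ell\geq2c^2(1+K\delta)\ln(n/\eps_1)$. Then the scheme is secure against every attack with $\max_z|\theta_{z+1}-\theta_z|\leq\lambda$. In particular, $g$ achieves capacity against these attacks if $\lambda=o(c^{-1/2})$.
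\end{theorem}

\begin{proof}
Here $|d|\leq\lambda$. Also $\theta_z\leq\lambda z$ and $1-\theta_z\leq\lambda(c-z)$, so $f_y\leq\lambda cq_y$ and $\E v_Y^2\leq\lambda c$. Put
\[
\chi=\frac{u^2}{1+u}=e^g+e^{-g}-2.
\]
This is an upper bound for both $r=e^g-1-g$ and $g^2$. Direct calculation and \eqref{eq:int} give
\[
\av{\chi}=\frac{1-q_y}{b(1+bq_y)},\qquad \E_p\av{\chi}\leq\frac1{b\sqrt c}.
\]
From Lemma~\ref{lem:mean}, and from \eqref{eq:swap} and \eqref{eq:r}, we obtain
\begin{equation}\label{eq:smooth}
\E_gg\geq\frac1{2c^2}-\frac{\lambda}{2cb}-\frac{2\lambda}{b\sqrt c},\qquad \E_gg^2\leq\frac{\lambda c}{b^2}+\frac{2\lambda}{b\sqrt c}.
\end{equation}
So $2c^2(\E_gg-\sqrt\gamma\,\E_gg^2)\geq1-O(\delta)$. Again $\sqrt\gamma\leq\delta$, and Lemma~\ref{lem:length} applies. For the last claim take $\eps_1=\eps_2=1/\ln n$.
\end{proof}

\subsection{The original score against arbitrary attacks}\label{sec:counter}

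This subsection shows that a correction was necessary. The results above do not depend on it.

\begin{theorem}\label{thm:counter}
Use arcsine biases without cut-offs and the score $g$.
\begin{enumerate}
\item[(a)] Fix $c\geq36$. Under the all-$1$ attack, $\E_gg<0$. With any thresholds $\eta\geq0$, the probability of accusing a colluder tends to $0$ as $\ell\to\infty$.
\item[(b)] Fix a sufficiently large $c$, and let
\[
\bm\theta^*=(1-\rho)\thint+\rho\,\thall,\qquad\rho=\frac1{1000\sqrt c}.
\]
Let $n,\ell\to\infty$ with $\ell\leq2.0002\,c^2\ln n$. Under $\bm\theta^*$, with probability tending to $1$, some innocent user has a higher score than every colluder.
\end{enumerate}
Thus $g$ does not achieve capacity against all attacks, even if the threshold may depend on the attack and on the observed data.
\end{theorem}

\begin{proof}[Proof of (a)]
We can write
\begin{equation}\label{eq:split}
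g=\ln\frac bc+\mathbf 1_{x=y}\,A(q_y),\qquad A(q)=\ln\Big(1+\frac1{bq}\Big)=\int_0^{1/b}\frac{dt}{q+t}.
\end{equation}
Under the all-$1$ attack, $X_1=Y=1$ has probability $p$, and $X_1=Y=0$ has probability $(1-p)^c$. So $\E_gg$ is the sum of the following three terms:
\begin{align*}
\ln\frac bc&\leq-\frac1b+\frac1{2b^2},\\
\E_p[pA(p)]&=\int_0^{1/b}\Big(1-\sqrt{\frac t{1+t}}\Big)dt\leq\frac1b-\frac23\sqrt{\frac bc}\;b^{-3/2},\\
\E_p[(1-p)^cA(1-p)]&\leq\frac1b\,\E_p(1-p)^b=\frac1b\binom{2b}b4^{-b}\leq\frac{b^{-3/2}}{\sqrt\pi}.
\end{align*}
The second line uses \eqref{eq:int} and $1+t\leq c/b$, and the third uses Wallis' integral. Adding them gives
\begin{equation}\label{eq:neg}
b^{3/2}\,\E_gg\leq\frac1{\sqrt\pi}-\frac23\sqrt{\frac bc}+\frac1{2\sqrt b}.
\end{equation}
The right side decreases with $c$, is below $-0.008$ at $c=36$, and tends to $1/\sqrt\pi-2/3<-0.102$. Now apply the law of large numbers to each of the $c$ colluders.
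\end{proof}

\begin{proof}[Proof of (b)]
We find a level $\tau$ above the colluders' mean score that innocent users reach too often. In the first two steps, $o(1)$ refers to $c\to\infty$.

\emph{Step 1: the level.} Let $\mu=\E_gg$, $m=\E_i[(1+u)g]$ and $J=\E_i[ug]$. All three are affine in $\bm\theta$. Since $g\leq u\leq(1+u)g$ and $\E_iu=0$, we have $0\leq m\leq J$. By \eqref{eq:split}, $\av{ug}=(1-q_y)A(q_y)/c$, and \eqref{eq:int} gives $\E_pA(q_y)\leq2/\sqrt b$. Thus for every attack
\[
0\leq m\leq J\leq\frac4{c\sqrt b}.
\]
Under $\thint$ we have $m=\mu=I(X_1;Y\mid P)\ln2$, which is $(1+o(1))/(2c^2)$ by Proposition~\ref{prop:cap} and \eqref{eq:smooth}. Put $\alpha=10^{-3}$. These bounds and \eqref{eq:neg} show that under $\bm\theta^*$,
\[
c^2\mu\leq\tfrac12-0.102\,\alpha+o(1),\qquad \tfrac12-o(1)\leq c^2m\leq\tfrac12+4\alpha+o(1).
\]
From now on the attack is $\bm\theta^*$. Let $\tau=(\frac12-\frac\alpha{10})/c^2$. For large $c$ we have $\mu<\tau<m\leq J$.

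\emph{Step 2: the cost of reaching it.} Let $t=(m-\tau)/J\in(0,1)$ and $L=1+(1-t)u$. Then $L>0$, $\av{L}=1$ and $\E_i[Lg]=m-tJ=\tau$. Put $D=\E_i[L\ln L]$. From $\ln s\leq s-1$ we get
\[
D-\tau=\E_i\Big[L\ln\frac L{1+u}\Big]\leq\E_i\frac{L^2}{1+u}-1=t^2\,\E_i\frac{u^2}{1+u}\leq\frac cb\,t^2J=\frac cb\cdot\frac{(m-\tau)^2}J.
\]
The last inequality holds because $ug\geq u^2/(1+u)$ for $u\geq0$, while $ug\geq u^2$ and $1+u\geq b/c$ for $u<0$. By Step~1,
\[
c^2D\leq\tfrac12-\tfrac\alpha{10}+2(4.1\,\alpha)^2+o(1)<0.49994
\]
for large $c$. Fix such a $c$. Since $2.0002\cdot0.49994<1$, we can choose $\xi>0$ with $\mu<\tau-\xi$ and $\sigma:=2.0002\,c^2(D+\xi)<1$.

\emph{Step 3: change of measure.} Given the biases $\bm p$ and the output $\bm y$, draw an auxiliary word whose law has density $\Lambda=\prod_{k=1}^\ell L(x_k,y_k,p_k)$ with respect to that of an innocent word. Let $S$ denote the score of a word, and consider the event
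\[
\mathcal A=\{S>\ell(\tau-\xi),\ \ \ln\Lambda<\ell(D+\xi)\}.
\]
Unconditionally, the positions are independent and identically distributed. Both $|g|$ and $|\ln L|$ are at most $\ln(2/q_y)$, which is integrable. By the law of large numbers, the auxiliary word satisfies $\mathcal A$ with probability tending to $1$. Hence, outside a set of $(\bm y,\bm p)$ of vanishing probability, it does so with conditional probability at least $1/2$.

For these $(\bm y,\bm p)$, an innocent word satisfies $\mathcal A$ with conditional probability at least $\frac12e^{-\ell(D+\xi)}\geq\frac12n^{-\sigma}$. The $n-c$ innocent words are conditionally independent, so the probability that none of them does is at most $\exp(-\frac12(n-c)n^{-\sigma})\to0$. Finally, since $\mu<\tau-\xi$, all $c$ colluders score below $\ell(\tau-\xi)$ with probability tending to $1$.
\end{proof}

\section{Discussion}\label{sec:disc}

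\paragraph{Where the original argument fails}
The reduction in~\cite{L1} uses the approximation $g\approx h/c$ and treats extreme biases as negligible. The approximation breaks down when $\min(p,1-p)=O(1/c)$. This range has probability of order $c^{-1/2}$ and can contribute order $c^{-3/2}$ to a colluder's mean score. That contribution tends to $0$, but it dominates the target $1/(2c^2)$. Damping makes $v_y$ bounded while preserving the differential equation used in Lemma~\ref{lem:mean}.

\paragraph{Scope of the counterexample}
The largest increment of $\bm\theta^*$ has order $c^{-1/2}$, so the condition $\lambda=o(c^{-1/2})$ in Theorem~\ref{thm:smooth} cannot be relaxed to $O(c^{-1/2})$. Adding a function of $(y,p)$ to $g$, for example to center the innocent scores, leaves the ranking of the users unchanged and so does not help. Theorem~\ref{thm:counter} does not affect the results of~\cite{L1} for known attacks. We make no claim about $h$, about $g$ with cut-offs, or about position-dependent rescalings of $g$.

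\paragraph{Speed of convergence}
For $n\to\infty$, the relative excess length in Theorem~\ref{thm:main} is $O(c^{-1/6}(\ln c)^{1/3})$. This is an asymptotic guarantee, and it does not show that damping helps for small coalitions. Theorem~\ref{thm:smooth} gives $O(c^{-1/2})$ when the increments are $O(1/c)$. We leave open whether a closed-form score attains that rate against all attacks without cut-offs.

\end{document}
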